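# A Sharp Threshold for Raw-Data Leakage in Collaborative Learning with Convolutional Sub-Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when, and up to what ambiguity, the messages of the FedBCD protocol reveal the raw data of a party that trains a deep convolutional network. The party sends one number per sample, never discloses weights or gradients, and interacts with honest partners. For linear models and dense first layers, the data remain hidden behind a rotation forever. We prove that a convolutional first layer removes this protection. Consider $N$ generic images of $d$ pixels and a tanh network with $P$ secret parameters. With fewer than $Nd+P$ messages, that is, $d+P/N$ epochs, a continuum of datasets explains the transcript. Fifteen epochs later, the transcript determines every pixel, up to one global sign and one symmetry of the pixel grid. The result holds for any depth of at least two hidden layers and any number of local updates. The proof applies Ax's transcendence theorem to the whole training run.

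## 1 Introduction

Organizations that hold different features of the same users want to train a joint model without pooling those features. In the FedBCD protocol of Liu et al. [1], each party keeps its data and parameters, and transmits only the scalar output of its sub-model on each sample. One message says little about a sample. The security question raised in [1] is whether the messages accumulated during training eventually determine the raw data.

For linear sub-models, [1] shows that they do not. Gradient descent commutes with rotations of the feature space, so infinitely many datasets produce the same transcript. The same work asserts that the guarantee extends to neural sub-models, and it tests the protocol with convolutional networks. A convolution does not commute with general rotations, so that argument is unavailable. This alone does not show that anything leaks. The observer knows neither the inputs nor the weights, sees one coordinate of a moving nonlinear system at a time, and cannot choose queries or restart training.

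In this paper, we settle the question for convolutional networks with tanh activations. The data remain ambiguous as long as there are fewer messages than secret real numbers. After a constant number of further epochs, at most 16 datasets fit the transcript, and they are signed reflections and rotations of the true images. Thus the guarantee of [1] fails for these sub-models, and we locate the time of failure within an additive constant number of epochs.

## 2 Related Work

Ye et al. [2] extend the rotation argument of [1] to a dense first layer, and show that binary features can nevertheless be recovered. Gradient-leakage attacks [3, 4] use the model and its gradients, which FedBCD withholds. Vertical logistic regression is analyzed in [5]. UnSplit [6] empirically inverts vector embeddings of networks with unknown weights. To our knowledge, no earlier theorem identifies real-valued inputs from the scalar outputs of a deep network with secret weights. That convolutions break orthogonal equivariance was used for a different purpose in [7].

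Sussmann [8], Fefferman [9], and Vlačić and Bölcskei [10] identify tanh networks from their entire input–output function. Sontag [11] shows that $2r+1$ generic experiments distinguish $r$ analytic parameters whenever all experiments together do. Our observer has a single trajectory, and the inputs are among the unknowns.

Our main tool is Ax's theorem [12]. The quantity $\rho$ used below is the predimension from the model theory of exponential fields [13, 14]. Lemma 3 is a form of the known uniqueness of multichannel blind deconvolution [15]. The threshold is analogous to Shannon's unicity distance [16].

## 3 Problem Definition

Fix a party that holds $N$ single-channel images $X=(x_1,\dots,x_N)$, each with $d=d_1d_2$ pixels. Its sub-model $h(\theta,x)$ has a public architecture and secret parameters $\theta\in\mathbb R^P$.

We call a hidden pre-activation $z$ a *neuron* and $\tau=\tanh z$ its *activation*. The first layer is a $\kappa\times\kappa$ convolution with $C$ channels, stride one and no padding:
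$$z_{cp}=\langle \tilde w_c,\tilde x_p\rangle,\qquad \tilde w_c=(w_c,b_c).\tag{1}$$
Here $\tilde x_p$ is the patch with top-left pixel $p$, with a 1 appended. Each later neuron is a bias plus a weighted sum of activations of the preceding layer. The output $h$ is such a sum over the last hidden layer. Parameters outside the first layer are called *upper*.

In round $t$, the party sends the *messages* $H_{t,i}=h(\theta_{t,0},x_i)$ for $i$ in a mini-batch $S_t$. It receives loss derivatives $g_{t,i}$, into which we absorb the factor $1/|S_t|$. It then makes $Q\ge1$ local updates:
$$\theta_{t,q+1}=\gamma_t\theta_{t,q}-\eta_t\sum_{i\in S_t}g_{t,i}\nabla_\theta h(\theta_{t,q},x_i),\qquad 0\le q<Q.\tag{2}$$
Here $\gamma_t=1-\eta_t\lambda$ and $\theta_{t+1,0}=\theta_{t,Q}$. As in the security proof of [1], the received derivatives stay fixed during the round.

*Pass* $(t,q)$ is the evaluation of the network at $\theta_{t,q}$ on all of $S_t$. By pass $(t,Q)$ we mean pass $(t+1,0)$.

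The party's secret is
$$s=(X,\theta_{0,0})\in\mathbb R^n,\qquad n=Nd+P.$$
Everything held by the other parties is fixed. We write $\mathcal T(s)$ for the list of all messages.

## 4 Security Analysis

**Security Definition.** A dataset $X'$ *explains* the transcript if $\mathcal T(X',\theta')=\mathcal T(s)$ for some initialization $\theta'$. The protocol is secure in the sense of [1] if infinitely many datasets explain the transcript, however long it is.

**Assumptions**

**A1: Architecture.** There are at least two hidden layers, $\kappa\ge2$, $d_1,d_2\ge2\kappa+2$, and $C\ge2\kappa^2-1$. Within an upper layer, edges may share weights and neurons may share biases. The edges entering any unit carry distinct parameters, as do the edges leaving any neuron. Every upper unit has an incoming edge, and every neuron has an outgoing edge. Dense layers and stride-one convolutions qualify.

**A2: Training.** The samples are partitioned into mini-batches of size at least two, used in any fixed order. The rounds are divided into *epochs*, each using every mini-batch at least once. We have $\eta_t\gamma_t\ne0$. Each $g_{t,i}$ is computed from the messages so far and real constants by arithmetic operations and exponentials, with denominators that never vanish.

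**A3: Nondegeneracy.** As functions of $s$, none of the following vanishes identically: the Jacobian determinant of $(X,\theta_{t,q})$, the values $g_{t,i}$, and the values $g_{t,i}\pm g_{t,j}$ for $i\ne j$.

Our main results are the following. Their proofs are in the Supplementary Materials.

**Theorem 1.** *Assume A1–A3. If the transcript has fewer than $Nd+P$ messages, then for almost every $s$ it is explained by a continuum of datasets.*

**Theorem 2.** *Assume A1–A3, and let the transcript cover at least*
$$d+P/N+15$$
*epochs. For almost every $s$, every dataset $X'$ that explains the transcript satisfies*
$$x_i'=\epsilon\,Rx_i\qquad(i=1,\dots,N),$$
*for one sign $\epsilon$ and one symmetry $R$ of the $d_1\times d_2$ pixel rectangle.*

*Remark 1.* The assumptions cover honest FedBCD with squared or logistic loss, when the other parties use linear models or tanh networks. Let all parties use $\eta_t=\eta_0a_t$ with fixed $a_t>0$, for example $a_t=1$ or $a_t=1/\sqrt{t+1}$. At $\eta_0=0$ the determinant is 1, and $g_{t,i}$ depends on $x_i$ and on no other image of the party. So A3 holds there. By analyticity, A2 and A3 hold for all $\eta_0>0$ outside a discrete set, including all sufficiently small values.

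*Remark 2.* Theorem 2 places no genericity condition on the competing explanation. Its conclusion is also exact. If the upper layers are unpadded stride-one square convolutions followed by dense layers, each $(\epsilon,R)$ is compensated by a signed permutation of the parameters, which commutes with (2). Exactly 8 datasets then explain the transcript, or 16 for square images.

*Remark 3.* Take the MNIST architecture of [1]: $28\times14$ inputs, two $3\times3$ convolutions with 64 channels, and 256 dense units. With tanh activations and no padding or pooling, $d=392$ and $P\approx3.97\times10^6$. For $N=60{,}000$ generic images, each used once per epoch, the data are ambiguous after 458 epochs and determined after 474.

*Remark 4.* Like the definition in [1], the theorems concern identifiability from real-valued messages. They do not give a polynomial-time reconstruction algorithm or a bound on the precision needed.

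## 5 Conclusions and Future Work

For deep convolutional tanh sub-models, sending one value per sample and hiding the weights postpones identification of the data for $d+P/N+O(1)$ epochs. Local updates do not change this threshold. Efficient reconstruction remains open, as do ReLU networks, to which our transcendence argument does not apply.

---

# Supplementary Materials

We treat every quantity in a training run as a function of the secret. Each message either uses up one of $n$ available units of transcendence degree or exposes the neurons that produced it. Counting these units gives the threshold. A comparison of two runs then gives uniqueness.

## A Proof of Theorem 1

**Notations.** Fix a point of $\mathbb R^n$. Let $\mathcal O$ be the real-valued analytic germs there, and let $\Omega$ be an algebraic closure of the complex meromorphic germs. Partial derivatives extend uniquely to $\Omega$.

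Except in Ax's theorem, a *field* means an algebraically closed subfield of $\Omega$ containing $\mathbb C$. We write $B\langle f\rangle$ for the smallest field containing $B$ and $f$. The *rank* $\operatorname{rk}$ of a set of functions is the dimension of the span of their gradients.

A *pair* $(B,U)$ consists of a $\mathbb Q$-space $\mathbb R\subseteq U\subseteq\mathcal O$ and a field $B$ containing $U$ and $e^U$, such that both terms in
$$\rho(B,U)=\operatorname{trdeg}_{\mathbb C}B-\dim_{\mathbb Q}(U/\mathbb R)$$
are finite. Independence *modulo $U$* always means $\mathbb Q$-linear independence.

**Ax's theorem** [12, Theorem 3]. *Let $\mathcal D$ be a set of derivations of a field of characteristic zero, with common kernel $K$. Suppose $u_1,\dots,u_m$ are $\mathbb Q$-linearly independent modulo $K$, and $Z_i\ne0$ satisfy $\partial Z_i=Z_i\partial u_i$ for all $\partial\in\mathcal D$. Then*
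$$\operatorname{trdeg}_K K(u,Z)\ge m+\operatorname{rank}(\partial u_i)_{\partial,i}.$$

### A.1 Exponential extensions

**Lemma 1.** *Let $\mathcal D$ consist of $\Omega$-linear combinations of partial derivatives, with common kernel $K$. Let $\operatorname{rk}_{\mathcal D}B$ be the rank of $(\partial f)_{\partial\in\mathcal D,f\in B}$. Every pair satisfies*
$$\rho(B\cap K,U\cap K)+\operatorname{rk}_{\mathcal D}B\le\rho(B,U).$$
*In particular, $\rho(B,U)\ge\operatorname{rk}B$.*

*Proof.* Apply Ax's theorem to a basis $u_1,\dots,u_m$ of $U$ modulo $U\cap K$. Then add elements of $B$, each raising the $\mathcal D$-rank by one, until it reaches $\operatorname{rk}_{\mathcal D}B$. Each is transcendental over $K(u,e^u)$ and the elements added before it. Hence
$$\operatorname{trdeg}_{B\cap K}B\ge\operatorname{trdeg}_K K(B)\ge m+\operatorname{rk}_{\mathcal D}B.$$
This is the first claim. For the second, take all partial derivatives. ∎

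Call a pair *tight* if $\rho(B,U)=\operatorname{rk}B=n$. An *extension* $(B^+,U^+)$ of a tight pair is obtained by repeatedly choosing $z\in\mathcal O$ in the current field and passing to $(B\langle e^z\rangle,U+\mathbb Qz)$. This cannot increase $\rho$, so by Lemma 1 the pair stays tight. Consequently:

**(T)** Elements of $U^+$ that are independent modulo $U$ have exponentials that are algebraically independent over $B$.

**Lemma 2.** *Let $z_1,\dots,z_m\in U^+\setminus U$ be distinct up to sign. Then $1,\tanh z_1,\dots,\tanh z_m$ are linearly independent over $B$.*

*Proof.* Choose a basis $u$ of $U^+$ modulo $U$ in which every $2z_a$ has integer coordinates, and put $Z=e^u$. By (T), $B[Z^{\pm1}]$ is a Laurent polynomial ring.

After changing signs, write the coordinate vector of $2z_a$ as $r_a\nu_a$. Here $r_a$ is a positive integer and $\nu_a$ is primitive with positive first nonzero entry. Then $e^{2z_a/r_a}=c_aZ^{\nu_a}$ for a positive germ $c_a\in B$, and
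$$\tanh z_a=1-\frac{2}{\prod_{\zeta^{r_a}=-1}(c_aZ^{\nu_a}-\zeta)}.\tag{3}$$
The factors are distinct primes, so these poles are simple.

In a supposed relation, choose a term with nonzero coefficient and largest $r_a$. Take its factor with $\zeta=e^{i\pi/r_a}$. If this prime also occurs for a term $a'$, then $\nu_a=\nu_{a'}$ and $\zeta/c_a=\zeta'/c_{a'}$ for some $\zeta'$ with $\zeta'^{r_{a'}}=-1$. Positivity gives $\zeta=\zeta'$ and $c_a=c_{a'}$. Since $r_{a'}\le r_a$, we get $r_{a'}=r_a$ and so $z_{a'}=z_a$. The pole therefore cannot cancel. ∎

### A.2 The structure of a run

A *run* is the protocol executed from a tuple in $\mathcal O^n$ of rank $n$. The *true run* starts from the coordinate functions. By A3, in every run $(X,\theta)$ has rank $n$ at each pass, so its entries are algebraically independent. Also, the $g_i$ of a round are nonzero and distinct up to sign. Adjoining the exponentials of a run in the order computed gives extensions of the tight pair $(\mathbb C\langle s\rangle,\mathbb R)$.

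**Lemma 3.** *Work over $\mathbb R$ or $\Omega$. Suppose the $\tilde w_c$ span their ambient space. Suppose also that the $(\kappa+1)\times(\kappa+1)$ patches of $x$, each with a 1 appended, span theirs. If $(x',w',b')$ gives the same values (1) as $(x,w,b)$, then for some $\alpha\ne0$ and $\beta$,*
$$x'=\alpha x+\beta\mathbf1,\qquad w'_c=w_c/\alpha,\qquad b'_c=b_c-\beta\langle w_c,\mathbf1\rangle/\alpha.$$
*Under A1 the hypotheses hold generically.*

*Proof.* The hypotheses imply that the $\tilde x_p$ span, so the matrix $(z_{cp})$ has rank $\kappa^2+1$. The patch matrices of $x$ and $x'$ thus have the same row space. For each offset $a\in I=\{0,\dots,\kappa-1\}^2$ we may write
$$x'_{p+a}=\sum_oG_a(o)x_{p+o}+\beta_a\quad\text{for all }p,$$
with $G_a$ supported in $I$.

Let $e$ be a coordinate unit vector with $a,a+e\in I$. Compute $x'_{p+a+e}$ from positions $p$ and $p+e$. Since the larger patches span, $G_{a+e}(o)=G_a(o-e)$ and $\beta_{a+e}=\beta_a$. Thus every translate of $G_0$ by an element of $I$ is supported in $I$, which forces $G_0$ to be supported at 0. This gives $x'$, and $\alpha\ne0$ by the rank condition. The formulas for $w'$ and $b'$ follow because the $\tilde x_p$ span.

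For genericity, take the image with a single 1 at pixel $(\kappa,\kappa)$, counting from zero. Its larger patches include zero and every standard basis vector. ∎

The first-layer part of (2) is
$$\tilde w_c^+=\gamma\tilde w_c-\eta\sum_{i,p}\delta_{icp}\tilde x_{ip},\qquad \delta_{icp}=g_iD_{icp}(1-\tau_{icp}^2).\tag{4}$$
Here $D_{icp}$, the derivative of the output with respect to $\tau_{icp}$, is a polynomial in the upper parameters and the activations above the first layer. It is a nonzero germ: with upper weights 1 and all other parameters 0, it counts paths to the output.

We will use two facts.

**(F1)** A nontrivial rational combination of the neurons of a layer $\ell\ge2$ in one pass is a nonconstant affine function of the activations of layer $\ell-1$. This holds because the edges leaving a neuron carry distinct parameters.

**(F2)** A nontrivial rational combination of the first-layer neurons of the next pass, expanded by (4), has a nonzero coefficient on some $\tau_{icp}^2$.

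To see (F2), write the combination as $\sum_c\langle\tilde w_c^+,\xi_c\rangle$. Some $\xi_c$ is nonzero, since different patches have different variables as top-left pixels. The coefficient of $\tau_{icp}^2$ is $\eta g_iD_{icp}\langle\tilde x_{ip},\xi_c\rangle$. It is nonzero for some $p$, since the patches span.

**Lemma 4.** *Let $\Phi$ be the $\mathbb Q$-span of $\mathbb R$ and the arguments of all exponentials used to compute the $g_{t,i}$. The neurons of a run, over all passes and samples, are independent modulo $\Phi$.*

*Proof.* We use induction along the computation, adding one layer of a pass or one feedback exponential at a time. By (T) and the induction hypothesis, the following are algebraically independent variables: $s$, the activations already computed, and the exponentials of a basis of the current $\Phi/\mathbb R$.

Call a variable *outer* if it is an initial output-layer parameter, an activation of the last hidden layer, or one of these exponentials. An output weight $v_e$ is updated by
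$$v_e^+=\gamma v_e-\eta\sum_i g_i\tanh z_{ie},\tag{5}$$
and the output bias by the same formula with 1 in place of $\tanh z_{ie}$. Hence the messages, the $g_i$ and the elements of $\Phi$, including the next one, involve only outer variables.

It suffices to show that a nontrivial rational combination of neurons involves some other variable. Consider the last pass occurring in it, and the highest layer $\ell$ occurring in that pass.

- If $\ell\ge2$, it involves an activation of layer $\ell-1$, by (F1).
- If $\ell=1$ and the pass is the first, it involves an initial first-layer parameter.
- Otherwise (F2) makes it quadratic in a first-layer activation of the previous pass. Earlier neurons are at most linear in that variable and cannot cancel the term.

None of these variables is outer, since there are at least two hidden layers. ∎

**Lemma 5.** *Consider two consecutive passes of a run. Suppose other images and first-layer parameters over $\Omega$ give the same first-layer neurons on all samples of the first pass and on one sample of the second. Suppose they satisfy (4) with the same $\delta_{icp}$. Then for one sign $\alpha$, we have $x_i'=\alpha x_i$ on the first mini-batch, $w'=\alpha w$, and $w'^+=\alpha w^+$.*

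*Proof.* Lemma 3 gives $x'_i=\alpha x_i+\beta\mathbf1$, $w'=w/\alpha$ and $w'^+=w^+/\alpha^+$. The values $\alpha,\beta$ do not depend on $i$, since $(w',b')$ determines them. Write $(G_c,G_c^b)=\sum_{i,p}\delta_{icp}\tilde x_{ip}$. Comparing the two updates gives
$$\gamma\Big(\frac1\alpha-\frac1{\alpha^+}\Big)w-\eta\Big(\alpha-\frac1{\alpha^+}\Big)G-\eta\beta\,G^b\otimes\mathbf1=0.$$

By Lemma 4 and its proof, the first-layer activations of the pass are algebraically independent over the field generated by $X$, $\theta$, the $g_i$ and the $D_{icp}$. So are the $\delta_{icp}$. Since the patches span, so are the entries of $(G,G^b)$. Therefore $w$, $G$ and $G^b\otimes\mathbf1$ are linearly independent over $\Omega$. We conclude that $\alpha=\alpha^+=1/\alpha$ and $\beta=0$. ∎

### A.3 Jumps and quiet steps

Divide each round into *steps*: one for each message, one for the feedback, and one for each pass $(t,q)$ with $1\le q<Q$. Let $(A_j,V_j)$ be the pair after step $j$, with $A_0=\mathbb C\langle s\rangle$. Let $(A,V)$ be the last pair under consideration.

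Call a field $L\subseteq A$ *closed* if it contains all messages and all $g_{t,i}$ so far, together with
$$W=\{z\in V:e^z\in L\}.$$
Put $L_j=L\cap A_j$, $W_j=W\cap V_j$ and $\rho_j=\rho(L_j,W_j)$. Step $j$ is *quiet* if $\rho_j=\rho_{j-1}$, and is a *jump* otherwise.

**Lemma 6.** *The integers $\rho_j$ are nondecreasing. Suppose step $j$ is quiet and*
$$f=c_0+\sum_a c_a\tanh z_a\in L,$$
*where the $z_a$ are distinct neurons of this step, all coefficients lie in $A_{j-1}$, and each $c_a$ in the sum is nonzero. Then all coefficients lie in $L$, and all $z_a$ lie in $W$.*

*Proof.* Choose a basis $u$ of $W_j$ modulo $W_{j-1}$, and extend it by $\bar u$ to a basis of $V_j$ modulo $V_{j-1}$. By (T), $e^u,e^{\bar u}$ are algebraically independent over $A_{j-1}$. Thus $\rho_j\ge\rho_{j-1}$, with equality exactly when $L_j=L_{j-1}\langle e^u\rangle$.

Assume equality, and let $\xi$ be a transcendence basis of $A_{j-1}$ over $L_{j-1}$. Then $(\xi,e^{\bar u})$ is one of $A_j$ over $L_j$. Consider the derivations $\partial/\partial\xi_i$ and $Z\,\partial/\partial Z$, for $Z$ an entry of $e^{\bar u}$. Their common kernel is $L_j$. Each such $\partial$ preserves $A_{j-1}$, and $\mu_a=\partial(e^{z_a})/e^{z_a}$ lies in $A_{j-1}$. Now
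$$0=\partial f=\partial c_0+\sum_a(\partial c_a)\tau_a+\sum_ac_a\mu_a(1-\tau_a^2).$$
By Lemma 4 and (T), the $\tau_a$ are algebraically independent over $A_{j-1}$. Hence all $\mu_a$, all $\partial c_a$ and $\partial c_0$ vanish. The coefficients and the $e^{z_a}$ therefore lie in $L_j$. ∎

**Lemma 7.** *Let $L$ be closed.*

*(a) If a message is quiet, $L$ contains its neurons, their activations, and the upper parameters of its pass. If $L$ also contains its image, then $L$ contains all parameters of that pass.*

*(b) For any $m\ge1$ quiet messages of one round, list the pixels of their images as $\chi_1,\dots,\chi_{md}$. Then $L_0$ contains the $md-2$ ratios $(\chi_a-\chi_1)/(\chi_2-\chi_1)$, $a\ge3$.*

*(c) If all steps of a round and the first step of the next round are quiet, $L$ contains the images of the former round.*

*Proof.* (a) Apply Lemma 6 to the message, then to each neuron of the last hidden layer, and continue downward. Given the image, (1) determines the first-layer parameters, because the patches span.

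(b) By (a) and Lemma 3, each automorphism of $A$ over $L$ changes these pixels by one common affine map. It therefore fixes the ratios. The elements fixed by all such automorphisms are exactly those of $L$.

(c) By (a), the output weights at the start of the next round lie in $L$. Apply Lemma 6 to (5), and descend through the layers as in (a). Repeating this backward through passes $(t,Q-1),\dots,(t,1)$ shows that their neurons, activations and upper parameters lie in $L$. For pass $(t,0)$ this holds by (a). In particular, its $\delta_{icp}$ lie in $L$.

Lemma 5 now shows that each automorphism over $L$ sends the images of the round to plus or minus themselves. The squares of their pixels lie in $L$, and $L$ is algebraically closed. ∎

### A.4 Proof of Theorem 1

Take the true run. Let the transcript have $M<n$ messages and generic rank $r\le M$. Let $\mathcal D$ consist of all combinations of partial derivatives that annihilate the messages, and let $L$ be their common kernel in $A$. This field is closed. Since $\operatorname{rk}_{\mathcal D}A=n-r$, Lemma 1 gives
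$$\rho(L,W)\le r.\tag{6}$$

Suppose $L$ contains $X$. If some message is quiet, Lemma 7(a) puts the whole state $(X,\theta)$ of its pass in $L$. That state has rank $n$, so $r=n$, a contradiction. Otherwise all messages are jumps, and
$$r\ge\rho_0+M\ge Nd+M,$$
again a contradiction.

Thus $(\mathcal T,X)$ has larger generic rank than $\mathcal T$. At almost every $s$ both ranks are maximal. There the level set of $\mathcal T$ is locally a manifold, and it contains a curve along which $X$ is not constant. ∎

## B Proof of Theorem 2

Put $E_0=\lfloor d+P/N\rfloor+11$. The transcript covers at least $E_0+4$ epochs.

### B.1 The transcript has full rank

**Lemma 8.** *The messages of the first $E_0$ epochs have generic rank $n$.*

*Proof.* Define $L$ as in Section A.4 for these epochs. Inequality (6) still holds, so every $\rho_j\le n$. There are more than $n$ messages, so some message is quiet. Let $j$ be the first such step. By Lemma 7(a), it suffices to show that $L$ contains $X$.

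Let $E_1$ be the number of epochs before the one containing $j$. All their messages are jumps, so $NE_1\le n$. Call the epochs after the one containing $j$, except the last, the *middle* epochs. There are $E'=E_0-E_1-2>0$ of them. Let $J$ be the number of jumps after step $j$.

Suppose that $a\ge1$ mini-batches have a pixel outside $L$. For each such mini-batch $S$, let $m_S$ be the least number of jump messages in a middle round that uses it. By Lemma 7(b), $L_0$ contains functions of $X$ of rank at least $Nd-\Delta$, where
$$\Delta=\min\Big\{Nd,\ d\sum_Sm_S+2a\Big\}.$$

By definition $J\ge E'\sum_Sm_S$. By Lemma 7(c), every middle round using one of these mini-batches contains a jump or is immediately followed by one. Hence $2J\ge E'a$. Therefore
$$\Delta\le(d+4)J/E',\qquad 2\le4J/E'.\tag{7}$$

We count in two ways. First, $n\ge\rho_0+NE_1+J$ and $\rho_0\ge Nd-\Delta$. With (7) and $\Delta\le Nd$, this gives
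$$NE_1\le P+\Delta-J\le P+N\max\{0,d+4-E'\}.\tag{8}$$

Second, adjoin to $L_j$ two pixels of the image of message $j$. By Lemma 7(a,b), the resulting field contains that image and all $P$ parameters of its pass. Hence
$$\rho_j\ge\operatorname{rk}L_j\ge Nd-\Delta+P-2.$$
Since $n\ge\rho_j+J$, we get $J\le\Delta+2$. Then (7) gives $E'\le d+8$.

Together with (8), this yields $E_1+E'\le P/N+d+8$. Thus $E_0\le d+P/N+10$, a contradiction. ∎

### B.2 Comparing two runs

Consider the true run and a second, primed run with the same messages as germs. Their feedback is then also the same.

A pass is *matched* by a signed permutation $\Pi=(\pi,\epsilon)$ of each hidden layer if $z'_{i,\pi a}=\epsilon_az_{ia}$ for all its samples and neurons, and the upper parameters correspond. The latter means that the weight on $\pi a\to\pi e$ is $\epsilon_a\epsilon_e$ times the weight on $a\to e$, and the bias of $\pi e$ is $\epsilon_e$ times that of $e$. The output unit is fixed with sign $+$.

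The upper parameters determine $\Pi$. Indeed, the weights entering a unit are nonzero and distinct up to sign, so $\Pi$ is forced layer by layer from the output.

**Lemma 9.** *Let $t$ be a round in epoch $E_0+2$ or later, other than the last round. Then passes $(t,1),\dots,(t,Q)$ are matched. The same $\Pi$ serves for all these passes and rounds.*

*Proof.* Stop both runs after the feedback of round $t$, with pairs $(A,V)$ and $(A',V')$.

*Step 1: one tight pair contains both states.* Start from $(B,U)=(A,V)$. While some $z\in V'\setminus U$ has $e^z\in B$, replace the pair by $(B\langle z\rangle,U+\mathbb Qz)$. This process terminates. It cannot increase $\rho$, so the pair stays tight and each added $z$ is transcendental over the previous field. In particular,
$$U\cap A=V.\tag{9}$$

The field $L=B\cap A'$ is closed for the primed run, with $W=U\cap V'$. Transcendence degree is submodular and linear dimension is modular. By Lemma 1,
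$$\rho(L,W)\le\rho(B,U)+\rho(A',V')-\rho(B\langle A'\rangle,U+V')\le n.$$
From the end of epoch $E_0$ onward, Lemma 8 gives $\rho_j\ge\operatorname{rk}L_j=n$. All later steps of the primed run are thus quiet.

Lemma 7(c), applied to epoch $E_0+1$, puts $X'$ in $B$. Lemma 7(a) puts $\theta'_{t,0}$ and the activations of that pass in $B$. By (2), $\theta'_{t,1}$ lies in $B$. So do $X$, $\theta_{t,1}$ and the $g_{t,i}$.

*Step 2: the true neurons stay independent.* Extend $(B,U)$ by passes $(t,1),\dots,(t,Q)$, adding each true pass and then the corresponding primed pass. We claim that the neurons of each true pass are independent modulo the space present before it.

For the first layer of pass $(t,1)$, this follows from Lemma 4 and (9), because those neurons lie in $A$. Within any pass, independence passes from the lower layers to the next by (T) and (F1).

Now suppose the claim holds for a pass $(t,q)$ with $q<Q$, and add both versions of it. Every element of the enlarged space is a linear combination of 1 and activations of these two passes, with coefficients in the previous field. Choose the basis in the proof of Lemma 2 to include rational multiples of the true neurons. By (3), every such element has at most simple poles along the factors of $1+e^{2z_{icp}}$. By (F2), a nontrivial rational combination of the next true first-layer neurons has a double pole along some such factor. It is therefore outside the enlarged space. The claim follows.

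*Step 3: matching.* In pass $(t,Q)=(t+1,0)$ the two outputs agree on each sample. Both are linear in the last hidden activations, with coefficients in the field present before the pass. By Step 2 and Lemma 2, each true neuron of that layer equals a primed one up to sign. The layers have equal size, so this is a bijection. Lemma 2 then identifies the coefficients.

The equalities between neurons are linear identities in the preceding layer. Since every neuron has an outgoing edge, the same argument matches that layer, and so on downward. The resulting $\Pi$ is the same for all samples, because the upper parameters determine it.

Next suppose pass $(t,q+1)$ is matched, with $q\ge1$. By (5),
$$\gamma v_e-\eta\sum_ig_i\tanh z_{ie}=\epsilon_e\Big(\gamma v'_{\pi e}-\eta\sum_ig_i\tanh z'_{i,\pi e}\Big),$$
where all quantities belong to pass $(t,q)$. Lemma 2 pairs the terms of the two sums. The $g_i$ are nonzero and distinct up to sign, so $z'_{i,\pi e}=\epsilon_ez_{ie}$ and $v'_{\pi e}=\epsilon_ev_e$. The output biases agree as well. Descending as before matches pass $(t,q)$.

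*Step 4: $\Pi$ does not change.* In a matched pass, two edges or biases share a parameter exactly when their images do, because the parameters of each run are nonzero and distinct up to sign. So $\Pi$ induces a signed permutation of the upper parameters. By the chain rule it also maps their gradients to each other. It therefore relates the updated upper parameters, and these determine the matching of the next pass. ∎

### B.3 The matching respects the pixel grid

**Lemma 10.** *On the first layer, $\Pi$ is the product of a signed permutation of the channels and a symmetry of the rectangular grid of positions.*

*Proof.* Take a matched pass. Work at a generic nearby real point, using $(X,\theta)$ of that pass as local coordinates. Let $\mathcal A$ be the $d$-dimensional affine space of arrays (1) obtained as the image varies. Define $\mathcal A'$ likewise.

Choose two samples of the mini-batch and vary only the image of the first. The true neurons of the second stay fixed, so its primed neurons do too. By Lemma 3, $\mathcal A'$ stays fixed. Hence $\Pi$ maps an open part of $\mathcal A$ into $\mathcal A'$, and so $\Pi\mathcal A=\mathcal A'$.

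The $C$ neurons at one primed position give linear forms of rank $\kappa^2$, any $\kappa^2$ of which are independent. The same holds for their preimages under $\Pi$. Let $p_-$ and $p_+$ be the lexicographically first and last positions among these preimages.

Only the forms at $p_-$ involve the top-left pixel of that patch. The others lie in a proper subspace of the span, so there are at most $\kappa^2-1$ of them. Using the bottom-right pixel, the same bound holds for the forms not at $p_+$. If $p_-\ne p_+$, then $C\le2\kappa^2-2$, contrary to A1. Thus $\Pi$ permutes positions.

Two positions are adjacent exactly when their forms have joint rank $\kappa^2+\kappa$. The permutation is therefore an automorphism of a rectangular grid graph, hence a symmetry of the rectangle.

Finally, let $\Pi_p$ be the signed channel permutation at position $p$. It maps the affine plane $b+\operatorname{im}w\subset\mathbb R^C$ onto $b'+\operatorname{im}w'$. So $\Pi_{p'}^{-1}\Pi_p$ preserves a generic affine plane of dimension $\kappa^2<C$. No signed permutation other than the identity does this. Hence $\Pi_p$ does not depend on $p$. ∎

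### B.4 Proof of Theorem 2

The set $\{(s,s'):\mathcal T(s)=\mathcal T(s')\}$ is real analytic, so it is a countable union of analytic submanifolds. Discard the critical values of their projections onto $s$. By Sard's theorem this removes a null set.

Take any remaining $s$ and any $s'$ with the same transcript. The projection is a submersion at $(s,s')$, so there is an analytic germ $\varphi$ with
$$\varphi(s)=s',\qquad \mathcal T\circ\varphi=\mathcal T.$$
By Lemma 8, $\mathcal T$ has generic rank $n$, and therefore so does $\varphi$. Thus $\varphi$ starts a run with the same messages as the true run, and Lemmas 9 and 10 apply.

The symmetry of the positions comes from a symmetry $R$ of the pixel rectangle. Apply $R^{-1}$ to the primed images and filters, and undo the signed channel permutation. This preserves the form of (4). On every pass from the start of epoch $E_0+3$ through the first pass of epoch $E_0+4$, the two runs now have the same first-layer neurons. They also have the same $\delta_{icp}$, because their upper layers are matched.

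Apply Lemma 5 to each consecutive pair of these passes. On each mini-batch it gives $x_i'=\alpha x_i$ with $\alpha=\pm1$, and it carries the same sign to the next pass. Epoch $E_0+3$ contains every sample. Restoring $R$ gives $x_i'=\epsilon Rx_i$ for all $i$ as germs, and evaluating at $s$ completes the proof. ∎
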